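# Exactly unbiased distribution-free estimation of quantiles from samples of random size, and sharp bounds on its error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case bias of the $p$th sample quantile, in standard deviation units, tends to $1/(2s)$, where $s=\sqrt{p(1-p)}$. We show that with any unbounded random sample size, independent of the data, the upper quantile has an estimator which is exactly unbiased for every distribution. Among sequential estimators whose standardized bias is at most $\beta$ for all distributions with finite variance, the infimum of the maximal standardized mean absolute error is $\max\{2/s-3\beta,\,1/(2s)\}$. No estimator is unbiased with finite variance for all distributions on $[0,1]$. A function of the upper quantile is unbiasedly estimable for all distributions if and only if it is right-continuous and has bounded variation on a right neighborhood of each point.

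*MSC:* 62G30; 62G05; 62L12

*Keywords:* Quantile; Order statistic; Bias; Random sample size; Mean absolute error; Semicontinuity; Bounded variation

## 1. Results

Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, upper quantile function $F^{-1}(u)=\inf\{x:F(x)>u\}$ and standard deviation $\sigma\le\infty$. Fix $0<p<1$ and put $q=1-p$, $s=\sqrt{pq}$ and $\xi=F^{-1}(p)$. We write $X_{j:n}$ for the $j$th order statistic of $X_1,\ldots,X_n$, and $F_{j:n}$, $f_{j:n}$ for its distribution function and density in the standard uniform case. Okolewski and Rychlik (2001) proved that, for $j/n=p$ and apart from some cases with $j\le2$, the bounds

$$-\frac{F_{j:n}(p)}{s}\le\frac{E_FX_{j:n}-\xi}{\sigma}\le\frac{1-F_{j:n}(p)}{s}\tag{1}$$

are sharp. The largest absolute bias therefore tends to $1/(2s)$ rather than to zero. Bieniek and Pańczyk (2023) and Pańczyk (2023) used such bounds to select the best order statistic and the best combination of two neighboring ones. In a different direction, Blanchet et al. (2019) constructed unbiased quantile estimators for distributions with a smooth positive density near $\xi$. They used a random sample size, a device of Rychlik (1990), McLeish (2011) and Rhee and Glynn (2015). Our purpose is to show that the bias can be removed without smoothness or uniqueness of the quantile, and to find the exact cost of any reduction of (1).

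An *estimator* consists of a stopping time $N$ and a real statistic $T$ based on $X_1,\ldots,X_N$. Both may depend on an independent randomizing variable. We require $N<\infty$ a.s. for each $F$ under consideration, and unbiasedness always includes $E_F|T|<\infty$. Define

$$B(T)=\sup_F\frac{|E_FT-\xi|}{\sigma},\qquad R(T)=\sup_F\frac{E_F|T-\xi|}{\sigma},$$

where $F$ runs over all distributions with $0<\sigma<\infty$.

We begin with the construction. For $m\ge m_0=\max\{2^{12},16q^{-4}\}$ set

$$a=\lceil mp+m^{2/3}\rceil,\qquad b=\lceil mp+m^{3/4}\rceil,\qquad c_m=\frac{a-(m+1)p}{b-a},$$

$$Z_m=X_{a:m},\qquad Y_m=X_{a:m}-c_m(X_{b:m}-X_{a:m}).$$

Then $a<b\le m$ and $0<c_m\le3m^{-1/12}$. Given $n\ge1$, $j=\lceil np\rceil$, $m\ge\max\{n,m_0\}$ and $0<\eta\le1$, let

$$\Delta_0=Y_m-X_{j:n},\qquad \Delta_k=Y_{2^km}-\tfrac12\left(Y'_{2^{k-1}m}+Y''_{2^{k-1}m}\right),\quad k\ge1,$$

where $Y'$ and $Y''$ are computed from the two halves of $X_1,\ldots,X_{2^km}$. Independently of the data, choose

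$$N=2^km,\quad T=X_{j:n}+\frac{\Delta_k}{\pi_k}\quad\text{with probability }\pi_k=\frac{\eta\,2^{-k}}{(k+1)(k+2)},\quad k\ge0,\tag{2}$$

and $N=n$, $T=X_{j:n}$ with the remaining probability. This estimator is location and scale equivariant. It satisfies $P(T\ne X_{j:n})\le\eta$ and $EN\le n+\eta m$.

**Proposition 1.** (i) *Estimator* (2) *is unbiased for $\xi$ for every $F$ with a finite mean. Moreover,*

$$R(T)\le\frac{2+Cm^{-1/12}}{s},\tag{3}$$

*where $C$ depends only on $p$.*

(ii) *Take $m=n\to\infty$ and $\eta=n^{-1/12}$, so that $EN/n\to1$. If $\sigma<\infty$ and*

$$F^{-1}(p+t)=\xi+\kappa t+O(t^2),\qquad t\to0,\tag{4}$$

*then $nE_F(T-\xi)^2\to\kappa^2pq$.*

Condition (4) holds with $\kappa=1/f(\xi)$ if $F$ has a positive Lipschitz density $f$ near $\xi$. For such $F$, estimator (2) has the same asymptotic variance as the sample quantile. The constant 2 in (3) cannot be lowered, as the case $\beta=0$ of the next result shows.

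**Proposition 2.** (i) *For every $\beta\ge0$, the infimum over all estimators satisfies*

$$\inf\{R(T):B(T)\le\beta\}=\max\left\{\frac2s-3\beta,\ \frac1{2s}\right\}.\tag{5}$$

*For $\beta=0$ it is not attained.*

(ii) *If $\xi$ is replaced in $B$ and $R$ by the midpoint of the lower and upper $p$th quantiles, then the infimum equals $\max\{1/s-\beta,\ 1/(2s)\}$.*

The absolute error cannot be replaced by any loss of faster growth.

**Proposition 3.** *Let $\Psi\ge0$ be a Borel function with $\Psi(t)/t\to\infty$ as $t\to\infty$.*

(i) *If $\sup_FE_F\Psi(|T-\xi|/\sigma)<\infty$, then $B(T)\ge1/(2s)$.*

(ii) *If $T$ is unbiased for $\xi$ for all absolutely continuous distributions on $[0,1]$, then $E_F\Psi(|T|)=\infty$ for one of them whose $F$ is strictly increasing on $[0,1]$.*

Finally we drop equivariance and all moment assumptions, and describe the estimable functions of the quantile.

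**Proposition 4.** *For $g:\mathbb R\to\mathbb R$ the following are equivalent.*

(a) *Some estimator is unbiased for $g(\xi)$ for all $F$ with bounded support.*

(b) *At every $x$, the function $g$ is right-continuous and has bounded variation on $[x,x+\delta]$ for some $\delta=\delta(x)>0$.*

(c) *For every finite random sample size $N$ that is independent of the data and has unbounded support, some statistic based on $X_1,\ldots,X_N$ is unbiased for $g(\xi)$ for all $F$.*

In particular, a sample of Poisson size admits an estimator of $\xi$ which is unbiased for every distribution on the line.

## 2. Remarks

1. The sample size has to be unbounded. Otherwise $ET$ is a polynomial in the weight of a two-point distribution with fixed support, and the proof of Proposition 3(i) gives $B(T)\ge1/(2s)$. The expected sample size need not be large, however. For any $n\ge1$, taking $m$ large and then $\eta$ small makes $EN$ arbitrarily close to $n$ and $R(T)$ arbitrarily close to $2/s$. Like the width $1/s$ of the interval (1), the minimax error of unbiased estimation does not depend on $n$.

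2. Feldman and Tucker (1966) shifted the rank of the sample quantile to estimate nonunique quantiles consistently. We use the shift to make the successive approximations decrease with high probability. The telescoping series then converges absolutely, however slowly its partial sums approach $\xi$. The extrapolation in $Y_m$ and the half-sample differences, the latter taken from Blanchet et al. (2019), are needed only for Proposition 1(ii).

3. Proposition 3 is related to the results of Doss and Sethuraman (1989) and Liu and Brown (1993) on the growth of variance under bias reduction. It shows that rare, very large corrections are unavoidable for some $F$. We have not tuned the constants in (2) for practical use.

4. By Proposition 4, $\xi^2$ and $\mathbf 1\{\xi\ge0\}$ are estimable, whereas $\mathbf 1\{\xi>0\}$ and continuous nowhere differentiable functions of $\xi$ are not. The necessity proof adds up successive jumps, as is done for differences of semicontinuous functions (cf. Kechris and Louveau, 1990).

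5. On two-point distributions, (2) is an integrable unbiased estimator of a step function of the success probability. Bhandari and Bose (1990) report that continuity is necessary for estimability in sequential Bernoulli trials. Such a conclusion must require more than integrability at each parameter value. By Lemma 1, local uniform integrability is enough.

6. Bound (3) and Proposition 2 remain true with $\sigma$ replaced by $(E|X-EX|^\alpha)^{1/\alpha}$, $\alpha\ge1$, and $s$ by $(pq^\alpha+qp^\alpha)^{1/\alpha}$. The lower bounds use only two-point distributions. The upper ones involve $\sigma$ only through Lemma 2, where Jensen's inequality applies to every such $\alpha$.

## 3. Proofs

We start with five lemmas. The first is the basis of all the negative results.

**Lemma 1.** *If $F_i\to F$ in total variation, then so do the corresponding distributions of an estimator $T$. Consequently, $\liminf E_{F_i}\varphi(T)\ge E_F\varphi(T)$ for Borel $\varphi\ge0$, and $E_{F_i}T\to E_FT$ if $T$ is uniformly integrable under the $F_i$. If $T$ is integrable under $F$ and each $F_i$, then*

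$$\liminf_{i\to\infty}\left\{E_{F_i}|T|-|E_{F_i}T-E_FT|\right\}\ge E_F|T|.\tag{6}$$

**Proof.** Let $d_i$ be the total variation distance between $F_i$ and $F$. The events $\{T\in A,N\le k\}$ and $\{N>k\}$ involve only $k$ observations and the randomizing variable. Hence

$$|P_{F_i}(T\in A)-P_F(T\in A)|\le2kd_i+P_F(N>k).$$

Letting $i\to\infty$ and then $k\to\infty$ proves the first claim. The next two follow by truncation. For (6), note that

$$E_{F_i}|T|-E_F|T|-|E_{F_i}T-E_FT|=2\min\{E_{F_i}T^+-E_FT^+,\ E_{F_i}T^--E_FT^-\},$$

and take $\varphi(t)=t^\pm$. □

From now on $X_i=F^{-1}(U_i)$ with independent standard uniform $U_i$, and $C$ denotes constants depending only on $p$. Put

$$w(u)=\min\left\{\frac up,\frac{1-u}q\right\},\qquad D=\int_{\mathbb R}w(F(x))\,dx.$$

**Lemma 2.** *If $E|X|<\infty$, then $D=E(\xi-X)^+/p+E(X-\xi)^+/q<\infty$, and $D\le\sigma/s$.*

**Proof.** The formula holds because $F(x)\le p$ for $x<\xi$ and $F(x)>p$ for $x>\xi$. It gives $D=E(X_1\mid U_1>p)-E(X_1\mid U_1\le p)$. Thus $pqD^2$ is the variance of the conditional mean of $X_1$ given $\mathbf 1\{U_1>p\}$, which is at most $\sigma^2$. □

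Recall that $P(X_{r:m}\le x)=F_{r:m}(F(x))$, and that $F_{r:m}(u)=P(S\ge r)$ for a binomial variable $S$ with parameters $m,u$. Since $u(1-u)\le w(u)$, the Markov and Chebyshev inequalities give

$$F_{r:m}(u)\le\frac{mu}r,\qquad1-F_{r:m}(u)\le\frac{m(1-u)}{m-r+1},\qquad P(|S-mu|\ge mt)\le\frac{w(u)}{mt^2}.\tag{7}$$

**Lemma 3.** *For $m\ge m_0$ put $u_m=p+0.9m^{-1/3}$ and $v_m=p+1.1m^{-1/3}$. Then $v_l<u_m$ whenever $l\ge2m$, and*

$$F_{a:m}(u)\le100m^{-1/3}w(u)\quad(u\le u_m),\qquad1-F_{a:m}(u)\le100m^{-1/3}w(u)\quad(u\ge v_m).$$

**Proof.** Use $1.1\cdot2^{-1/3}<0.9$ and the last inequality in (7) with $t=0.1m^{-1/3}$. □

**Lemma 4.** *If $E|X|<\infty$, then $\sum_{k\ge1}E\Delta_k=\xi-EY_m$, and*

$$E|Z_m-\xi|\le E(X-\xi)^+/q+Cm^{-1/3}D,\tag{8}$$

$$E|Z_m-Y_m|\le Cm^{-1/12}D,\tag{9}$$

$$\sum_{k\ge1}E|\Delta_k|\le E|Z_m-\xi|+Cm^{-1/12}D.\tag{10}$$

**Proof.** We have

$$E|Z_m-\xi|=\int_{F\le p}F_{a:m}(F(x))\,dx+\int_{F>p}[1-F_{a:m}(F(x))]\,dx.$$

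By Lemma 3, the first integral is at most $100m^{-1/3}D$ and the second integrand tends to zero pointwise. By (7), that integrand is at most $(1-F(x))/(q-m^{-1/3})$. This proves (8), and dominated convergence gives $E|Z_m-\xi|\to0$.

Since $a\ge mp$ and $m-b+1\ge mq/2$, (7) implies $F_{a:m}-F_{b:m}\le2w$. Hence $E(X_{b:m}-X_{a:m})\le2D$, which yields (9). It follows that $EY_l\to\xi$ as $l\to\infty$, and the series of expectations telescopes to $\xi-EY_m$.

Now let $l=2^{k-1}m$, and let $Z'_l$ be computed from either half of the first $2l$ observations. If $F(x)\le u_l$, we bound $P(Z'_l\le x<Z_{2l})$ by $P(Z_l'\le x)$. Otherwise $F(x)>v_{2l}$, and we bound it by $P(Z_{2l}>x)$. Lemma 3 gives

$$E(Z_{2l}-Z'_l)^+=\int P(Z'_l\le x<Z_{2l})\,dx\le100l^{-1/3}D.$$

Together with (9), this shows that $E\Delta_k^+\le C(2^km)^{-1/12}D$. As $|\Delta_k|=2\Delta_k^+-\Delta_k$, we get

$$\sum_{k\ge1}E|\Delta_k|\le EY_m-\xi+Cm^{-1/12}D.$$

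This implies (10), because $Y_m\le Z_m$. □

The last lemma is a mean square form of the Bahadur representation (cf. Duttweiler, 1973). Put $L_m=m^{-1}\sum_{i\le m}(\mathbf 1\{U_i>p\}-q)$.

**Lemma 5.** *Assume $\sigma<\infty$ and* (4). *Let $r/m\to p$ and $\delta=|r/m-p|+m^{-1/2}$. Then*

$$X_{r:m}=\xi+\kappa\left(\frac r{m+1}-p\right)+\kappa L_m+e_{r,m},\qquad Ee_{r,m}^2=O(\delta/m+\delta^4).$$

**Proof.** With $\rho(u)=F^{-1}(u)-\xi-\kappa(u-p)$, we have

$$e_{r,m}=\rho(U_{r:m})+\kappa\left[U_{r:m}-\frac r{m+1}-L_m\right].$$

Hoeffding's inequality gives $P(|U_{r:m}-r/m|>t)\le2e^{-2mt^2}$, so $E(U_{r:m}-p)^4=O(\delta^4)$. It also shows that $f_{r:m}$ is uniformly exponentially small outside any fixed neighborhood of $p$. As $\rho$ is square integrable and is $O((u-p)^2)$ near $p$, we obtain $E\rho^2(U_{r:m})=O(\delta^4)$.

The expression in brackets has mean zero. Clearly $\operatorname{Var}L_m=pq/m$ and $\operatorname{Var}U_{r:m}=pq/m+O(\delta/m)$. The function $v\mapsto E(U_{r:m}\mid U_1=v)$ has derivative $f_{r:m}(v)/m$. Therefore

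$$\operatorname{Cov}(U_{r:m},L_m)=\frac1m\int_0^1[\min(v,p)-vp]f_{r:m}(v)\,dv=\frac{pq}m+O(\delta/m).$$

The bracket thus has variance $O(\delta/m)$. □

**Proof of Proposition 1.** (i) The choice of $k$ in (2) is independent of the data, so $E|T-X_{j:n}|=\sum_{k\ge0}E|\Delta_k|$. This is finite by Lemma 4, and

$$ET=EX_{j:n}+\sum_{k\ge0}E\Delta_k=\xi.$$

By (9) and (10),

$$E|T-\xi|\le E\left(|X_{j:n}-\xi|+|Z_m-X_{j:n}|+|Z_m-\xi|\right)+Cm^{-1/12}D.$$

The three distances add up to twice the range of the points $X_{j:n},Z_m,\xi$. The expected range is

$$\int_{-\infty}^\xi P(\min\{X_{j:n},Z_m\}\le x)\,dx+\int_\xi^\infty P(\max\{X_{j:n},Z_m\}>x)\,dx.$$

Write $u=F(x)$. Since $np\le j\le np+1$, (7) gives $F_{j:n}(u)\le u/p$ and $1-F_{j:n}(u)\le(1-u)/q$. If $u\le p$ or $u\ge v_m$, these bounds and Lemma 3 show that the integrand is at most $(1+100m^{-1/3})w(u)$. If $p<u<v_m$, it is at most $1\le(1+Cm^{-1/3})w(u)$. Consequently,

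$$E|T-\xi|\le(2+Cm^{-1/12})D,$$

and Lemma 2 gives (3).

(ii) Apply Lemma 5 with $r=a$ and $r=b$. By the choice of $c_m$ the deterministic shifts cancel, and

$$Y_m=\xi+\kappa L_m+(1+c_m)e_{a,m}-c_me_{b,m}.$$

Here $Ee_{a,m}^2=O(m^{-4/3})$ and $Ee_{b,m}^2=O(m^{-1})$, so $E(Y_m-\xi-\kappa L_m)^2=O(m^{-7/6})$. Similarly, $E(X_{j:n}-\xi-\kappa L_n)^2=O(n^{-3/2})$. For $m=n$ the terms $L$ cancel in every $\Delta_k$, so $E\Delta_k^2=O((2^kn)^{-7/6})$ uniformly in $k\ge0$. Hence

$$E(T-X_{j:n})^2=\sum_{k\ge0}\frac{E\Delta_k^2}{\pi_k}=O(n^{-7/6}/\eta)=o(1/n).$$

The claim follows from $EL_n^2=pq/n$. □

**Proof of Proposition 2.** (i) Write $B=B(T)$ and $R=R(T)$. For the lower bound we may assume that $R<\infty$. Let $P_u$ and $E_u$ refer to the distribution with mass $u\in(0,1)$ at 0 and mass $1-u$ at 1. Its quantile is 1 for $u\le p$ and 0 for $u>p$. Its standard deviation tends to $s$ as $u\to p$.

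Put $\theta=E_pT$. Then $\theta\ge1-Bs$ and $\limsup_{u\downarrow p}E_uT\le Bs$. Applying (6) as $u\downarrow p$, we get

$$Rs\ge E_p|T|+\theta-Bs\ge2\theta-Bs.\tag{11}$$

Thus $R+3B\ge2/s$. Since $R\ge B$, we also have $R\ge1/(2s)$.

Suppose that $B=0$ and $R=2/s$. Then $\theta=1$, and (11) gives $E_p|T|\le E_pT$. So $T\ge0$ $P_p$-a.s. The distributions of $T$ under the $P_u$ are mutually absolutely continuous, since $N$ is finite and the likelihood ratios are positive on each event $\{N=k\}$. For $u>p$, the relations $T\ge0$ and $E_uT=0$ force $T=0$ a.s. This contradicts $\theta=1$.

For the upper bound we first check that, uniformly in $F$,

$$E|X_{j:n}-\xi|\le\left(\tfrac12+o(1)\right)D.\tag{12}$$

The left-hand side is the integral over $x$ of $F_{j:n}(u)$ where $u=F(x)\le p$, and of $1-F_{j:n}(u)$ where $u>p$. If $|u-p|>n^{-1/3}$, the integrand is at most $n^{-1/3}w(u)$ by (7). Otherwise it is at most $\max\{F_{j:n}(p),1-F_{j:n}(p)\}\to\frac12$, while $w(u)\to1$ uniformly. This proves (12).

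Given $\varepsilon>0$, choose $n$ so large that $R(X_{j:n})\le(\frac12+\varepsilon)/s$. Take $T$ from (2) with $R(T)\le(2+\varepsilon)/s$, and put

$$T_\lambda=\lambda X_{j:n}+(1-\lambda)T,\qquad\lambda=\min\left\{1,\frac{\beta s}{1/2+\varepsilon}\right\}.$$

Then $B(T_\lambda)\le\beta$ and $sR(T_\lambda)\le2-\frac32\lambda+\varepsilon$. Letting $\varepsilon\to0$ proves (5).

(ii) Inequality (11) does not use the value of the target at $u=p$. The same argument for $1-T$ and $u\uparrow p$ gives $Rs\ge2(1-\theta)-Bs$. Adding the two inequalities, we obtain $R+B\ge1/s$, and again $R\ge1/(2s)$.

Conversely, let $T^\circ=Y_m+\Delta_k/\pi_k$ with probability $\pi_k$, $k\ge1$, and $T^\circ=Y_m$ otherwise. By Lemma 4, $T^\circ$ is unbiased for $\xi$ and

$$E|T^\circ-\xi|\le2E(X-\xi)^+/q+Cm^{-1/12}D.$$

The same construction for $-X$ and the order $q$ gives, after a change of sign, an unbiased estimator of the lower quantile $\xi_-\le\xi$. Its mean absolute error is at most $2E(\xi_--X)^+/p+Cm^{-1/12}D$. By Lemma 2, the average of the two estimators is unbiased for the midpoint and has error at most $(1+Cm^{-1/12})D$. The proof of (12) applies also to $\xi_-$, so (12) holds for the midpoint. Convex combinations with $X_{j:n}$, as in (i), complete the proof. □

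**Proof of Proposition 3.** (i) The assumption makes $T$ uniformly integrable under the $P_u$. By Lemma 1, $E_uT\to E_pT$ as $u\downarrow p$. Hence $1-Bs\le E_pT\le Bs$.

(ii) The probability densities on $[0,1]$ form a complete space under the $L^1$ metric. By Lemma 1, the sets $K_i=\{f:E_f\Psi(|T|)\le i\}$ are closed, and the restriction of $\xi=E_fT$ to each $K_i$ is continuous.

On the other hand, every ball contains a discontinuity point of $\xi$. Given $f$, choose $x\in(0,1)$ with $F(x)=p$ and a small $\delta>0$. Translate the mass of $(x-\delta,x)$ to the left by $\delta$, and that of $(x,x+\delta)$ to the right by $\delta$. The new density is close to $f$, and its quantile is at least $x+\delta$. Yet an arbitrarily small admixture of the uniform density on $(x-2\delta,x-\delta)$ makes the quantile at most $x-\delta$.

Thus each $K_i$ is nowhere dense. The densities with positive integrals over all rational subintervals of $[0,1]$ form a dense $G_\delta$ set. By Baire's theorem, one of them lies outside $\bigcup_iK_i$. □

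**Proof of Proposition 4.** The implication (c) ⇒ (a) is trivial.

(b) ⇒ (c). Choose $m_1\ge m_0$ and $m_{k+1}\ge2m_k$ such that $P(N=m_k)>0$ for all $k\ge1$. Let $g_k$ be $g$ truncated to $[-k,k]$. Put $W_0=0$ and $W_k=g_k(Z_{m_k})$, and define

$$T=\frac{W_k-W_{k-1}}{P(N=m_k)}\quad\text{if }N=m_k,\qquad T=0\quad\text{otherwise}.$$

Fix any $F$. Since $F^{-1}$ is nondecreasing and right-continuous, $G=g\circ F^{-1}$ is right-continuous at $p$ and has finite variation $V$ on some interval $[p,p+\delta]$.

Write $Z_{m_k}=F^{-1}(V_k)$, where $V_k$ is the corresponding uniform order statistic, and let $A_k=\{u_{m_k}<V_k\le v_{m_k}\}$. Lemma 3 gives $P(A_k^c)=O(2^{-k/3})$. For all large $k$ we have $W_k=G(V_k)$ on $A_k$. It follows that $EW_k\to G(p)=g(\xi)$.

Moreover, let $J_k=[u_{m_k},v_{m_{k-1}}]$. For all large $k$,

$$E|W_k-W_{k-1}|\le\operatorname{var}(G;J_k)+2k\left[P(A_k^c)+P(A_{k-1}^c)\right],$$

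where $\operatorname{var}$ denotes the variation. By Lemma 3, the intervals $J_k$ with even indices are disjoint, and so are those with odd indices. The variations therefore add up to at most $2V$. Hence $E|T|=\sum_kE|W_k-W_{k-1}|<\infty$ and $ET=\lim_kEW_k=g(\xi)$.

(a) ⇒ (b). Fix $x$. Let $\mathcal M$ be the complete space of probability measures on $(x,x+1]$ with the total variation metric. To $\nu\in\mathcal M$ assign the distribution consisting of an atom of mass $p$ at $x-1$ and the measure $q\nu$. Its quantile $\xi(\nu)$ is the infimum of the support of $\nu$.

The functions $E_\nu T^+$ and $E_\nu T^-$ are finite and, by Lemma 1, lower semicontinuous. Their common continuity points therefore form a residual set. The set

$$\{\nu:\xi(\nu)=x\}=\bigcap_k\{\nu:\nu((x,x+1/k])>0\}$$

is a dense $G_\delta$, so it contains such a point $\nu_0$. Given $\varepsilon>0$, there is an open ball $\mathcal O$ around $\nu_0$ on which

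$$|g(\xi(\nu))-g(x)|<\varepsilon,\qquad\bigl|E_\nu|T|-E_{\nu_0}|T|\bigr|<\varepsilon.\tag{13}$$

Conditioning $\nu_0$ on $(x+\delta,x+1]$ for a small $\delta>0$, we find $\nu_1\in\mathcal O$ with $y_1=\xi(\nu_1)>x$.

Take arbitrary points $y_1>y_2>\cdots>y_r>x$. Define $\nu_{i+1}$ recursively by mixing $\nu_i$ with an atom of weight $t_i>0$ at $y_{i+1}$. Then $\xi(\nu_{i+1})=y_{i+1}$, whatever the weight. By (6), we can take $t_i$ so small that $\nu_{i+1}\in\mathcal O$ and

$$E_{\nu_{i+1}}|T|\ge E_{\nu_i}|T|+|g(y_{i+1})-g(y_i)|-\varepsilon/r.$$

Summing and using (13), we get

$$\sum_{i<r}|g(y_{i+1})-g(y_i)|\le3\varepsilon,\qquad|g(y_r)-g(x)|<\varepsilon.$$

Thus the variation of $g$ on $[x,y_1]$ is at most $4\varepsilon$. As $\varepsilon$ was arbitrary, $g$ is also right-continuous at $x$. □

## References

Bhandari, S.K., Bose, A., 1990. Existence of unbiased estimates in sequential binomial experiments. Sankhyā Ser. A 52, 127–130.

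Bieniek, M., Pańczyk, L., 2023. On the choice of the optimal single order statistic in quantile estimation. Ann. Inst. Statist. Math. 75, 303–333.

Blanchet, J.H., Glynn, P.W., Pei, Y., 2019. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. Ann. Statist. 17, 440–442.

Duttweiler, D.L., 1973. The mean-square error of Bahadur's order-statistic approximation. Ann. Statist. 1, 446–453.

Feldman, D., Tucker, H.G., 1966. Estimation of non-unique quantiles. Ann. Math. Statist. 37, 451–457.

Kechris, A.S., Louveau, A., 1990. A classification of Baire class 1 functions. Trans. Amer. Math. Soc. 318, 209–236.

Liu, R.C., Brown, L.D., 1993. Nonexistence of informative unbiased estimators in singular problems. Ann. Statist. 21, 1–13.

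McLeish, D., 2011. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl. 17, 301–315.

Okolewski, A., Rychlik, T., 2001. Sharp distribution-free bounds on the bias in estimating quantiles via order statistics. Statist. Probab. Lett. 52, 207–213.

Pańczyk, L., 2023. Wybór optymalnych L-statystyk w estymacji kwantyli. Ph.D. Thesis, Maria Curie-Skłodowska University, Lublin.

Rhee, C.-H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 1026–1043.

Rychlik, T., 1990. Unbiased nonparametric estimation of the derivative of the mean. Statist. Probab. Lett. 10, 329–333.
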